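# ε-Optimality Conditions for Nonconvex Infinite Programs by Reduction to Finitely Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a locally Lipschitz function over a closed subset of a Banach space $X$, under infinitely many locally Lipschitz inequality constraints. The problem is assumed feasible, with objective bounded below on some relaxed feasible set. Without any constraint qualification, we prove the existence of an almost regular ε-solution satisfying the strict generalized Karush-Kuhn-Tucker conditions up to ε in two settings. In the first, $X$ is reflexive, the constraints are locally Lipschitz uniformly in the index, and the index set is arbitrary. This statement fails in every nonreflexive space. In the second, no uniform Lipschitz constant is required, but the supremum of the constraints is continuous and attained. It then suffices that $X$ be reflexive, or that $X^*$ be separable and the constraints be of class $C^1$, or that the constraints be countably many. All cases follow from one variational principle, which replaces an infinite family of functions by a finite subfamily at a nearby point.

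**Key Words.** Karush-Kuhn-Tucker conditions up to ε, approximate solution, infinite programming, variational principle, reflexive space.

## 1 Introduction

This paper concerns the infinite program

$$(P)\quad\begin{cases}\text{Minimize} & f(x)\\ \text{subject to} & f_t(x)\le 0,\ t\in T,\\ & x\in C,\end{cases}$$

where $X$ is a Banach space, $C\subset X$ is closed, $T$ is a nonempty set, and $f,f_t:X\to\mathbb R$ are locally Lipschitz. We write $F=\sup_{t\in T}f_t$.

Problem $(P)$ may have no solution, and a solution may have no multipliers. For finite $T$, Loridan (Ref. 1) showed that some approximate solution nevertheless satisfies the Karush-Kuhn-Tucker (KKT) conditions approximately. Dutta (Ref. 2) gave related conditions with limiting subgradients.

Son, Strodiot and Nguyen (Ref. 3, Theorem 4.2) extended Loridan's theorem to infinite $T$. They assume that $T$ is compact, that $t\mapsto f_t(x)$ is upper semicontinuous, and that the $f_t$ are locally Lipschitz uniformly in $t$. They also require separability of $X$ or a continuity property of $t\mapsto\partial f_t(x)$. Finally, the norm closed convex hull of the active subgradients must be weak\* closed, which is automatic when $X$ is reflexive. This approach was pursued for programs with support functions (Ref. 4) and for vector problems (Ref. 5).

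Subgradients of a supremum over an arbitrary index set were later studied by Ledyaev and Treiman (Ref. 6), Mordukhovich and Nghia (Ref. 7), and Pérez-Aros (Ref. 8). For a uniformly Lipschitz family on an Asplund space, a Fréchet subgradient of $F$ is approximated by a finite convex combination of subgradients of the $f_t$ (Ref. 7, Theorem 3.1; Ref. 8, Corollary 3.9). These subgradients are taken at different points, and the error is small only in the weak\* topology. A KKT pair up to ε requires one common point and an error small in norm. Norm estimates are available under a minimax hypothesis called a robust minimum (Ref. 8, Proposition 3.6). Asymptotic KKT conditions at local minimizers are also known under continuity assumptions for the weak topology (Ref. 9).

Our aim is to obtain KKT pairs up to ε without such hypotheses. Suppose that $(P)$ is feasible and that $f$ is bounded below on some relaxed feasible set. We prove the conclusion of Theorem 4.2 of Ref. 3 in each of the following cases:

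- (a) $X$ is reflexive, and the $f_t$ are locally Lipschitz uniformly in $t$.
- (b) $X$ is reflexive, and the supremum $F$ is continuous and attained.
- (c) $X^*$ is separable, each $f_t$ is of class $C^1$, and $F$ is continuous and attained.
- (d) $T$ is countable, and $F$ is continuous and attained.

No topology on $T$ is used. The conclusion is also strengthened: the multipliers satisfy $\sum_t\lambda_tf_t(x_\varepsilon)\le\varepsilon$, and in cases (a)–(c) Clarke's constructions can be replaced by the smaller limiting ones. The four cases are instances of a single condition $(\mathcal R)$, which makes sense in every Banach space.

Case (a) contains the reflexive case of Theorem 4.2 of Ref. 3, which is the case used in the applications of that paper. (A lower bound on $f$ is left implicit there.) We make no claim about the nonreflexive case under the weak\* closedness hypothesis alone. The proof in Ref. 3 uses a formula for $\partial F$ which can fail under the stated assumptions (Remark 2.1), and our argument avoids it.

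The paper has five sections. Section 2 contains definitions and known tools. The variational principle is proved in Section 3, and the KKT conditions are derived from it in Section 4. Section 5 examines the role of the assumptions.

## 2 Preliminaries

Let $B[x,r]$ be the closed ball with center $x$ and radius $r$, let $B^*$ be the closed unit ball of $X^*$, and let $a_+=\max\{a,0\}$. We write $\partial$ and $N_C$ for Clarke's generalized gradient and normal cone (Ref. 10). Their limiting counterparts (Ref. 11), which they contain, are denoted by $\partial^L$ and $N^L_C$.

The set $\mathbb R^{(T)}_+$ consists of the families $\lambda=(\lambda_t)_{t\in T}$ of nonnegative numbers whose support $T(\lambda)$ is finite. We say that $F$ is *attained* if for every $x\in X$ there is $t\in T$ with $f_t(x)=F(x)$. Put

$$A=\{x\in C\mid F(x)\le0\},\qquad A_\varepsilon=\{x\in C\mid F(x)\le\sqrt\varepsilon\}.$$

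Our existence results use the following assumption:

$(\mathcal B)$ $\quad A\ne\emptyset$, and $f$ is bounded below on $A_{\varepsilon_0}$ for some $\varepsilon_0>0$.

**Definition 2.1** (Refs. 1, 3). A point $x_\varepsilon\in A_\varepsilon$ is an *almost regular ε-solution* for $(P)$ if

$$f(x_\varepsilon)\le f(x)+\varepsilon\quad\text{and}\quad f(x_\varepsilon)\le f(x)+\sqrt\varepsilon\,\|x-x_\varepsilon\|\qquad\text{for all }x\in A.$$

A pair $(x_\varepsilon,\lambda)\in A_\varepsilon\times\mathbb R_+^{(T)}$ is a *generalized KKT pair up to ε* if

$$0\in\partial f(x_\varepsilon)+\sum_{t\in T(\lambda)}\lambda_t\,\partial f_t(x_\varepsilon)+N_C(x_\varepsilon)+\sqrt\varepsilon\,B^*\tag{1}$$

and $f_t(x_\varepsilon)\ge0$ for all $t\in T(\lambda)$. The pair is *strict* if $f_t(x_\varepsilon)>0$ for all $t\in T(\lambda)$.

We use three known results.

**Lemma 2.1** (Ekeland, Ref. 12). *Let $\psi$ be a real lower semicontinuous function, bounded below on a complete metric space $(W,d)$. For all $w_0\in W$ and $c>0$, there is $w\in W$ such that $\psi(w)\le\psi(w_0)$ and $\psi(w)<\psi(w')+c\,d(w,w')$ for every $w'\ne w$.*

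For a bounded set $K$ in a Banach space $E$ and $\xi\in E^*$, put $h_K(\xi)=\sup_{k\in K}\xi(k)$. A point $p\in K$ is *strongly exposed* by $\xi$ if $\xi(p)=h_K(\xi)$ and the diameter of $\{k\in K\mid\xi(k)>h_K(\xi)-\beta\}$ tends to $0$ as $\beta\downarrow0$.

**Lemma 2.2** (Lindenstrauss and Troyanski, Refs. 13, 14). *Let $E$ be a reflexive Banach space. Then $E$ has an equivalent norm which is Fréchet differentiable away from $0$. Moreover, every nonempty closed bounded convex subset of $E$ is the closed convex hull of its strongly exposed points.*

**Lemma 2.3** *Let $J\subset T$ be finite and let $M>0$. Suppose that $x_\varepsilon$ is a local minimizer over $C$ of*

$$y\mapsto f(y)+\sqrt\varepsilon\,\|y-x_\varepsilon\|+M\max\{0,\ f_t(y)-f_t(x_\varepsilon)\ (t\in J)\}.\tag{2}$$

*Then (1) holds for some $\lambda\in\mathbb R^{(T)}_+$ with $T(\lambda)\subset J$ and $\sum_t\lambda_t\le M$. If $X$ is an Asplund space, $\lambda$ can be chosen so that (1) holds with $\partial^L$ and $N_C^L$.*

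**Proof.** Apply Fermat's rule over $C$, the sum rule, and the rule for the maximum of finitely many locally Lipschitz functions. For Clarke's constructions, see Ref. 10, p. 52 and Propositions 2.3.3 and 2.3.12. For the limiting ones, see Ref. 11, Theorems 3.36 and 3.46. □

Reflexive spaces and spaces with separable dual are Asplund spaces.

**Remark 2.1** Theorem 2.1 of Ref. 3 asserts that $\partial F(x)$ lies in the weak\* closed convex hull of the sets $\partial f_t(x)$ with $f_t(x)=F(x)$. This needs an additional hypothesis. Take $X=\mathbb R$, $T=\{0\}\cup\{1/n\mid n\ge1\}$, and

$$f_t(x)=\min\{(x-t)_+,\,t\}.$$

These functions are 1-Lipschitz in $x$ and continuous in $t$, and $T$ is compact. Each $f_t$ vanishes near $0$, so $\partial f_t(0)=\{0\}$. But $F(0)=0$ and $F(2/n)\ge1/n$, so $\partial F(0)\neq\{0\}$.

## 3 Reduction to Finitely Many Constraints

Let $(Z,d)$ be a complete metric space and let $\varphi:Z\to\mathbb R$ be continuous. Let $(g_i)_{i\in I}$ be a nonempty family of real functions on $Z$ with finite supremum $G$. For a finite, possibly empty, set $J\subset I$, put

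$$\rho_J(x,y)=\max\{d(x,y),\ g_i(y)-g_i(x)\ (i\in J)\}.$$

This function satisfies the triangle inequality, and $\rho_J(x,x)=0$.

The next theorem converts a minimality property involving $G$ into one involving finitely many $g_i$. Its proof adapts two known ideas. Step 2 is an aiming argument of the kind used in Blackwell's approachability theorem (Ref. 15) and in approximate invariance (Ref. 16). Step 3 removes a small part from a minimal weakly compact convex set, as in the proof of the Ryll-Nardzewski theorem by Namioka and Asplund (Ref. 17).

**Theorem 3.1** *Let $S$ be a Lipschitz map from $Z$ into a reflexive Banach space $Y$, let $\omega\ge0$, and assume that*

$$|g_i(u)-g_i(v)|\le\|S(u)-S(v)\|+\omega\,d(u,v)\qquad\text{for all }i\in I,\ u,v\in Z.\tag{3}$$

*Let $\alpha>0$ satisfy $\alpha(1+2\omega)<1$, and let $z\in Z$ satisfy*

$$\varphi(z)\le\varphi(y)+\alpha\max\{d(z,y),\,G(y)-G(z)\}\qquad\text{for all }y\in Z.\tag{4}$$

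*Then, for every $r>0$, there exist $x\in Z$ and a finite set $J\subset I$ such that*

$$d(z,x)\le\varphi(z)-\varphi(x)<r\tag{5}$$

*and $x$ is a local minimizer of $\varphi+\rho_J(x,\cdot)$.*

**Proof.** Write $s(x,y)=\varphi(x)-\varphi(y)$, and let $\Omega$ be the set of points satisfying (5). Note that $z\in\Omega$. The letter $J$ always denotes a finite subset of $I$. Call $y$ a *$J$-successor* of $x$ if

$$s(x,y)>0\quad\text{and}\quad\rho_J(x,y)\le s(x,y).$$

Suppose that the conclusion is false. Since $\varphi$ is continuous, every $x\in\Omega$ then has, for every $J$, $J$-successors $y$ with $s(x,y)$ arbitrarily small.

Give the reflexive space $E=Y\times\mathbb R$ the maximum norm. By (3), the map $\Phi=(S,G):Z\to E$ is Lipschitz, say with constant $\Lambda$. For a $J$-successor $y$ of $x$, define

$$V(x,y)=\frac{\Phi(y)-\Phi(x)}{s(x,y)}.$$

Since $d(x,y)\le s(x,y)$, this vector lies in the closed ball $K_0\subset E$ with center $0$ and radius $\Lambda$.

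*Step 1: a minimal admissible set.* Call a nonempty closed convex set $K\subset K_0$ *admissible* if, for all $x\in\Omega$, all $J$, all $\xi\in E^*$ and all $\kappa>0$, there is a $J$-successor $y$ of $x$ with

$$s(x,y)<\kappa\quad\text{and}\quad\xi(V(x,y))<h_K(\xi)+\kappa.$$

The ball $K_0$ is admissible. Let $(K_\nu)$ be a chain of admissible sets, with intersection $K$. For $\xi\in E^*$, put $m=\inf_\nu h_{K_\nu}(\xi)$. The sets $\{k\in K_\nu\mid\xi(k)\ge m\}$ are nonempty, weakly compact and nested, so they have a common point. Hence $K\ne\emptyset$ and $h_K(\xi)=m$, which shows that $K$ is admissible. By Zorn's lemma there is a minimal admissible set. We fix one and call it $K$.

*Step 2: successors with a prescribed decrease.* We prove the following claim.

> Let $x\in\Omega$, $0<\tau<r-s(z,x)$ and $\kappa>0$. For every $J$, there is a $J$-successor $y$ of $x$ with $s(x,y)=\tau$ and $\operatorname{dist}(V(x,y),K)\le\kappa$.

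By Lemma 2.2, there is an equivalent norm on $E$ whose square $q$ is Fréchet differentiable everywhere and satisfies $q\ge\|\cdot\|^2$. Put $\beta=\kappa^2\tau$. Let $W$ be the set of $y\in Z$ such that

$$\rho_J(x,y)\le s(x,y)\le\tau,\qquad\min_{k\in K}q\big(\Phi(y)-\Phi(x)-s(x,y)k\big)\le\beta\,s(x,y).$$

The minimum is attained because $K$ is weakly compact. It is continuous in $y$ because $K$ is bounded. Thus $W$ is closed. Moreover $x\in W\subset\Omega$, and $\varphi$ is bounded below on $W$. Lemma 2.1 with $c=1$ gives a point $y\in W$ which has no $J$-successor in $W$.

Put $s=s(x,y)$, and suppose that $s<\tau$. Choose $k\in K$ such that $e=\Phi(y)-\Phi(x)-sk$ satisfies $q(e)\le\beta s$. Let $\xi=q'(e)$, and choose $k'\in K$ with $\xi(k')=h_K(\xi)$. By admissibility, $y$ has $J$-successors $y'$ for which $s'=s(y,y')$ is arbitrarily small and

$$\xi\big(V(y,y')-k'\big)<\beta/2.$$

The point $k''=(sk+s'k')/(s+s')$ lies in $K$, and

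$$\Phi(y')-\Phi(x)-(s+s')k''=e+s'\big(V(y,y')-k'\big).$$

Since $\|V(y,y')-k'\|\le2\Lambda$, Fréchet differentiability of $q$ at $e$ gives, for $s'$ small enough,

$$q\big(e+s'(V(y,y')-k')\big)\le q(e)+\beta s'\le\beta(s+s').$$

For small $s'$ we also have $\rho_J(x,y')\le s+s'=s(x,y')\le\tau$. Thus $y'\in W$, contrary to the choice of $y$.

Therefore $s=\tau$. The definition of $W$ now gives $\tau^2\operatorname{dist}(V(x,y),K)^2\le\beta\tau$, and the claim follows.

*Step 3: every $(v,a)\in K$ satisfies $a\le1+2\omega$.* By Lemma 2.2, it suffices to treat a strongly exposed point $p=(v,a)$ of $K$. Fix $\delta>0$. Intersecting $K$ with a suitable closed half-space gives a closed convex set $K'\subset K$, possibly empty, such that

$$p\notin K'\quad\text{and}\quad K\setminus K'\subset B[p,\delta].$$

We assert that there exist $x\in\Omega$, a finite set $J_0$ and $\gamma>0$ such that

$$\operatorname{dist}(V(x,y),K')\ge\gamma\quad\text{for every $J_0$-successor $y$ of $x$ with }s(x,y)<\gamma.\tag{6}$$

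This is trivial if $K'=\emptyset$. Otherwise $K'$ is not admissible, by minimality of $K$. So there are $x\in\Omega$, $J_0$, $\xi\in E^*$ and $\kappa>0$ such that $\xi(V(x,y))\ge h_{K'}(\xi)+\kappa$ for all $J_0$-successors $y$ of $x$ with $s(x,y)<\kappa$. Then (6) holds with $\gamma=\kappa/(1+\|\xi\|)$.

Fix $\tau$ with $0<\tau<\min\{\gamma,\,r-s(z,x)\}$. For each $J\supset J_0$, Step 2 gives a $J$-successor $y_J$ of $x$ and a point $k_J\in K$ with

$$s(x,y_J)=\tau,\qquad\|V(x,y_J)-k_J\|<\min\{\gamma,\delta\}.$$

Since $y_J$ is also a $J_0$-successor, (6) shows that $k_J\notin K'$. Hence

$$\|V(x,y_J)-p\|\le2\delta\qquad\text{for all }J\supset J_0.\tag{7}$$

The point $x$ and the number $\tau$ do not depend on $J$. Consequently

$$\|S(y_J)-S(y_{J_0})\|\le4\delta\tau\quad\text{and}\quad d(y_J,y_{J_0})\le2\tau.$$

Given any $i\in I$, take $J=J_0\cup\{i\}$. By (3),

$$g_i(y_{J_0})\le g_i(y_J)+(4\delta+2\omega)\tau\le g_i(x)+(1+2\omega+4\delta)\tau.$$

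Taking the supremum over $i$, we see that the last coordinate of $V(x,y_{J_0})$ is at most $1+2\omega+4\delta$. By (7), $a\le1+2\omega+6\delta$. Since $\delta$ is arbitrary, $a\le1+2\omega$.

*Step 4: conclusion.* Choose $\kappa>0$ with $\alpha(1+2\omega+\kappa)<1$. Apply Step 2 with $x=z$, $J=\emptyset$ and $\tau=r/2$. In view of Step 3, we obtain $y\in Z$ such that

$$\varphi(y)=\varphi(z)-\tau,\qquad d(z,y)\le\tau,\qquad G(y)-G(z)\le(1+2\omega+\kappa)\tau.$$

This contradicts (4). □

## 4 Generalized KKT Conditions up to ε

The constraints of $(P)$ need not all satisfy an estimate like (3). It is enough that, at each point, some subfamily does so and realizes the value of $F$ at that one point.

**Definition 4.1** The constraints satisfy *condition $(\mathcal R)$* if $F$ is finite and continuous, and there are locally Lipschitz maps $S_j:X\to Y_j$, $j\ge1$, into reflexive Banach spaces with the following property. For every $x\in X$ and $\theta>0$, there exist an integer $j$, a neighborhood $U$ of $x$ and a set $T'\subset T$ such that $\sup_{t\in T'}f_t(x)=F(x)$ and

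$$|f_t(u)-f_t(v)|\le\|S_j(u)-S_j(v)\|+\theta\|u-v\|\qquad\text{for all }t\in T',\ u,v\in U.\tag{8}$$

The next lemma makes this pointwise condition locally uniform by raising the constraints slightly. It is a localized form of a perturbation device used by Fonf and Lindenstrauss for boundaries of convex sets (Ref. 18).

**Lemma 4.1** *Assume $(\mathcal R)$ and let $\theta>0$. There are functions $h_i=f_{t(i)}+b_i$, $i\in I$, where $t(i)\in T$ and $b_i:X\to[0,\theta]$ is $\theta$-Lipschitz, such that $H=\sup_{i\in I}h_i$ has the following properties.*

*(i) $F\le H\le F+\theta$.*

*(ii) For every $z\in X$, there exist $R>0$, a set $I_z\subset I$ and a Lipschitz map $S$ from $B[z,R]$ into a reflexive Banach space such that $H=\sup_{i\in I_z}h_i$ on $B[z,R]$ and*

$$|h_i(u)-h_i(v)|\le\|S(u)-S(v)\|+2\theta\|u-v\|\qquad\text{for all }i\in I_z,\ u,v\in B[z,R].$$

*In particular, $H$ is locally Lipschitz.*

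**Proof.** For each $x\in X$, choose $j(x)$, $U_x$ and $T_x$ as in Definition 4.1. Choose also $r(x)\in(0,1/j(x)]$ with $B[x,r(x)]\subset U_x$. Let $I=\{(x,t)\mid x\in X,\ t\in T_x\}$. For $i=(x,t)$, put

$$t(i)=t,\qquad b_i(y)=\theta\,\big(r(x)-\|y-x\|\big)_+.$$

Clearly $H\le F+\theta$. The indices $(y,t)$ with $t\in T_y$ give $H(y)\ge F(y)+\theta r(y)>F(y)$. This proves (i).

Fix $z\in X$. The function $H$ is lower semicontinuous and $F$ is continuous, so $H-F$ is positive and lower semicontinuous. Hence there is $\delta>0$ with $H-F>3\theta\delta$ on $B[z,\delta]$. Let $I_z$ be the set of $i\in I$ such that $b_i(y)>2\theta\delta$ for some $y\in B[z,\delta]$.

If $i\notin I_z$, then $h_i\le F+2\theta\delta<H-\theta\delta$ on $B[z,\delta]$. Thus $H=\sup_{i\in I_z}h_i$ on this ball.

If $i=(x,t)\in I_z$, then $r(x)>\|y-x\|+2\delta$ for some $y\in B[z,\delta]$. Therefore

$$B[z,\delta]\subset B[y,2\delta]\subset U_x\quad\text{and}\quad j(x)<1/(2\delta).$$

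Take an integer $m\ge1/(2\delta)$ and let $S=(S_1,\dots,S_m)$, with values in $Y_1\times\dots\times Y_m$ under the maximum norm. Choose $R\in(0,\delta]$ so that $S$ is Lipschitz on $B[z,R]$. Then (ii) follows from (8), because each $b_i$ is $\theta$-Lipschitz. □

We can now prove the main result. As in Ref. 1, we begin by applying Ekeland's principle to a penalized problem.

**Theorem 4.1** *Let $X$ be a Banach space, and assume $(\mathcal B)$ and $(\mathcal R)$. For every $\varepsilon>0$, there exist an almost regular ε-solution $x_\varepsilon$ for $(P)$, a finite set $J\subset T$ and $M>0$ such that $x_\varepsilon$ is a local minimizer of (2) over $C$ and*

$$0<f_t(x_\varepsilon)\le\varepsilon/M\qquad\text{for all }t\in J.\tag{9}$$

*Consequently, there is $\lambda\in\mathbb R_+^{(T)}$ such that $(x_\varepsilon,\lambda)$ is a strict generalized KKT pair up to ε and*

$$\sum_{t\in T(\lambda)}\lambda_tf_t(x_\varepsilon)\le\varepsilon.$$

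*If $X$ is an Asplund space, $\lambda$ can be chosen so that, in addition, (1) holds with $\partial^L$ and $N^L_C$.*

**Proof.** *Step 1: choice of the constants.* For $\delta\ge0$, let

$$v(\delta)=\inf\{f(x)\mid x\in C,\ F(x)\le\delta\}.$$

This function is nonincreasing. By $(\mathcal B)$, the number $v_0=\sup_{\delta>0}v(\delta)$ is finite, and $v_0\le v(0)=\inf_Af$.

Put $c=\sqrt\varepsilon$ and $\eta=\varepsilon/18$. Choose $\sigma>0$, and then $x_0\in C$, such that

$$3\sigma\le\sqrt\varepsilon,\qquad v(3\sigma)>v_0-\eta,\qquad F(x_0)\le\sigma,\qquad f(x_0)<v_0+\eta.$$

Set

$$M=\frac{\varepsilon}{3\sigma},\qquad\theta=\min\Big\{\sigma,\frac{c}{10M}\Big\}.$$

Take $h_i$ and $H$ from Lemma 4.1 for this $\theta$, and define

$$g_i=M(h_i-2\sigma)_+,\qquad G=M(H-2\sigma)_+,\qquad D=\{x\in C\mid H(x)\le3\sigma\}.$$

The set $D$ is closed. Since $F\le H\le F+\sigma$, we have $f\ge v(3\sigma)$ on $D$. For the same reason, $A\cup\{x_0\}\subset D$ and $G$ vanishes on $A\cup\{x_0\}$.

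*Step 2: penalization.* Lemma 2.1, applied to $f+G/3$ on $D$, gives $z\in D$ such that $f(z)+G(z)/3\le f(x_0)$ and

$$f(z)+\tfrac13G(z)\le f(y)+\tfrac13G(y)+\tfrac c3\|y-z\|\qquad\text{for all }y\in D.\tag{10}$$

Then

$$\tfrac13G(z)\le f(x_0)-v(3\sigma)<2\eta=\tfrac13M\sigma,$$

so $H(z)<3\sigma$. Take $R$, $I_z$ and $S$ from Lemma 4.1(ii), and decrease $R$ so that $H<3\sigma$ on $B[z,R]$.

*Step 3: reduction.* Equip $Z=C\cap B[z,R]\subset D$ with the metric $d(u,v)=c\|u-v\|$. On $Z$, the family $(g_i)_{i\in I_z}$ has supremum $G$. It satisfies (3) with the map $MS$ and with $\omega=2M\theta/c\le1/5$. By (10), condition (4) holds with $\varphi=f$ and $\alpha=2/3$, and $\alpha(1+2\omega)\le14/15$.

Theorem 3.1 with $r=cR$ gives $x_\varepsilon\in Z$ and a finite set $J_1\subset I_z$ such that

$$f(x_\varepsilon)+c\|x_\varepsilon-z\|\le f(z),\qquad\|x_\varepsilon-z\|<R,\tag{11}$$

and $x_\varepsilon$ is a local minimizer of $f+\rho_{J_1}(x_\varepsilon,\cdot)$ over $Z$. By the second inequality in (11), it is also a local minimizer over $C$.

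If $h_i(x_\varepsilon)<2\sigma$, then $g_i$ vanishes near $x_\varepsilon$, and we delete $i$ from $J_1$. For each remaining $i$, the index $t=t(i)$ satisfies

$$\sigma\le h_i(x_\varepsilon)-\theta\le f_t(x_\varepsilon)\le H(x_\varepsilon)<3\sigma=\varepsilon/M.$$

So (9) holds for $J=\{t(i)\mid i\in J_1\}$. Moreover, for these indices and all $y\in X$,

$$g_i(y)-g_i(x_\varepsilon)\le M\big(f_t(y)-f_t(x_\varepsilon)\big)_++M\theta\|y-x_\varepsilon\|.$$

As $M\theta\le c$, the function (2) majorizes $f+\rho_{J_1}(x_\varepsilon,\cdot)$, with equality at $x_\varepsilon$. Hence $x_\varepsilon$ is a local minimizer of (2) over $C$.

*Step 4: approximate optimality.* We have $F(x_\varepsilon)<3\sigma\le\sqrt\varepsilon$, so $x_\varepsilon\in A_\varepsilon$. Also

$$f(x_\varepsilon)\le f(z)\le f(x_0)<v_0+\eta\le\inf_Af+\varepsilon.$$

For $x\in A$, inequality (10) gives $f(z)\le f(x)+c\|x-z\|$. By (11),

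$$f(x_\varepsilon)\le f(x)+c\|x-z\|-c\|x_\varepsilon-z\|\le f(x)+\sqrt\varepsilon\,\|x-x_\varepsilon\|.$$

Thus $x_\varepsilon$ is an almost regular ε-solution. The assertions about $\lambda$ follow from Lemma 2.3 and (9). □

**Corollary 4.1** *Assume $(\mathcal B)$. Then $(\mathcal R)$, and hence the conclusion of Theorem 4.1, holds in each of the following cases.*

*(a) $X$ is reflexive, and every point has a neighborhood on which the $f_t$ have a common Lipschitz constant.*

*(b) $X$ is reflexive, and $F$ is continuous and attained.*

*(c) $X^*$ is separable, each $f_t$ is continuously Fréchet differentiable, and $F$ is continuous and attained.*

*(d) $T$ is finite or countable, and $F$ is continuous and attained.*

*In cases (a)–(c), inclusion (1) holds with $\partial^L$ and $N_C^L$.*

**Proof.** (a) The set $\{F<\infty\}$ is open and closed, and it contains $A$. So $F$ is finite everywhere, and it is locally Lipschitz. Take $S_j=j\,\mathrm{Id}_X$ and $T'=T$.

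In the other cases, given $x$, choose $t$ with $f_t(x)=F(x)$ and take $T'=\{t\}$.

(b) Take $S_j=j\,\mathrm{Id}_X$. Then (8) holds as soon as $j$ exceeds a Lipschitz constant of $f_t$ near $x$.

(c) Let $(S_j)$ be a dense sequence in $X^*$, with $Y_j=\mathbb R$. Choose $j$ and a ball $U$ around $x$ on which $\|f_t'(\cdot)-S_j\|<\theta$. The mean value theorem gives (8).

(d) Let $(S_j)$ enumerate the functions $f_t$, with $Y_j=\mathbb R$. □

**Remark 4.1** If $T$ is compact and $(t,x)\mapsto f_t(x)$ is upper semicontinuous, then $F$ is continuous and attained. Thus, in a reflexive space, one may drop either the topological assumptions of Ref. 3, by (a), or its uniform Lipschitz assumption in favor of joint upper semicontinuity, by (b).

For example, (b) covers the constraints $f_0=g$ and $f_t=g+t\sin(h/t^2)$ for $0<t\le1$, where $g$ and $h$ are locally Lipschitz. Their Lipschitz constants are in general unbounded. In case (c), no continuity of $f_t'(x)$ with respect to $t$ is needed.

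## 5 The Role of the Assumptions

Case (a) of Corollary 4.1 extends to no other Banach space, even for linear data.

**Proposition 5.1** *Let $X$ be nonreflexive and let $\varepsilon>0$. There is a problem $(P)$ with $C=X$, $f\in X^*$ and $f_t\in B^*$ for all $t$, which satisfies $(\mathcal B)$ and has no generalized KKT pair up to ε.*

**Proof.** Choose $x^{**}\in X^{**}\setminus X$ of norm one, and let $Q=\ker x^{**}\subset X^*$. Put $T=Q\cap B^*$ and $f_t(x)=t(x)$. Since $Q^*$ is isometric to $X^{**}/\mathbb Rx^{**}$, we have

$$F(x)=\operatorname{dist}(x,\mathbb Rx^{**}).$$

The space $X$ is closed in $X^{**}$, so $X\oplus\mathbb Rx^{**}$ is a topological direct sum. Hence $F\ge k\|\cdot\|$ for some $k>0$. Thus $A=\{0\}$ and every relaxed feasible set is bounded.

Choose $f\in X^*$ with $x^{**}(f)>\sqrt\varepsilon$. Then $(\mathcal B)$ holds. For every $\lambda\in\mathbb R^{(T)}_+$, the functional $\sum_t\lambda_t\,t$ lies in $Q$, so

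$$\Big\|f+\sum_t\lambda_t\,t\Big\|\ge x^{**}(f)>\sqrt\varepsilon.$$

Therefore (1) fails at every point. □

For $X=c_0$, the set $T$ in this proof can be replaced by a countable dense subset. So attainment of $F$ cannot be omitted in cases (c) and (d).

The next example shows that continuity and attainment of $F$ do not suffice in a general Banach space.

**Example 5.1** Let $X$ be the space of continuous functions on $[0,1]$ with the supremum norm, and let $C=X$. Minimize $f(x)=\int_0^1x(u)\,du$ subject to $\pm x(u)\le0$ for all $u\in[0,1]$.

Here $F=\|\cdot\|$ is continuous and attained, the index set is compact, and $(\mathcal B)$ holds. Lebesgue measure is at distance at least $1$ from every finitely supported measure. Hence (1) has no solution when $\varepsilon<1$.

Finally, continuity of $F$ cannot be omitted in cases (b)–(d), even on the real line.

**Example 5.2** Let $X=\mathbb R$, $C=(-\infty,1]$, $f(x)=-x$ and $T=\{1,2,\dots\}$. Let $f_n:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1/(n+1),1/n]$, and equal to $0$ outside $[1/(n+2),2/n]$.

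At each point only finitely many $f_n$ are nonzero, so $F$ is attained. We have $F=0$ on $(-\infty,0]$ and $F=1$ on $(0,1]$, and $(\mathcal B)$ holds. For $\varepsilon<1$ and $x\in A_\varepsilon=(-\infty,0]$, all the derivatives $f_n'(x)$ vanish and $N_C(x)=\{0\}$. Since $f'(x)=-1$, inclusion (1) fails.
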